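\documentclass[12pt,leqno,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title[The error of the block technique]{The sharp error of the block technique,
with application to high-dimensional autoregressions with heavy tails}
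\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The block technique replaces $K$ blocks of a stationary series, at distance $m$
from one another, by independent copies. Its error is usually bounded by
$K\beta(m)$. We determine the smallest possible error up to universal constants,
for every stationary Markov chain, and for every $\beta$-mixing series in the limit
of long blocks. It is given by an $L^1+L^2$ norm of the dependence between past
and future. Consider a fixed stable VAR($p$) model with spectral radius
$\rho_0>0$, whose noise has a density of bounded variation and tail index
$\mu\in(1,2)$ in every direction, or finite variance ($\mu=2$). For blocks of
length at least $p$, the error has order $\min\{1,K^{1/\mu}\beta(m)\}$, and the
largest number of such blocks that can be decoupled among $n$ observations is
$(\mu|\log\rho_0|+o(1))\,n/\log n$. So no choice of blocks removes the logarithm
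that the technique puts into the excess risk bound of Wang, Li, Xiao, Xu and
Zhang. We also give two-sided bounds with dimension-free constants for Student
noise and for diagonal models. The lower bounds concern the coupling, not the
minimax risk.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The block technique (see, e.g., \cite{Berbee,Eberlein,Yu}) is the standard way to
carry a result for independent data over to a stationary time series $(Z_t)$. One
cuts out $K$ blocks $B_1,\dots,B_K$ of length $M$, each starting $m$ steps after
the end of the previous one, and couples them with independent copies. Over all
couplings, the smallest probability that some block differs from its copy is
\begin{equation}\label{e:tau}
\tau(K,M,m)=\dtv\big(\law(B_1,\dots,B_K),\ \law(B_1)^{\otimes K}\big).
\end{equation}
In applications this error is controlled by the $\beta$-mixing coefficient,
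\begin{equation}\label{e:berbee}
\tau(K,M,m)\le (K-1)\,\beta(m);
\end{equation}
see \cite{Ziemann} for a recent use in regression.

Wang, Li, Xiao, Xu and Zhang \cite{WLXXZ} combine \eqref{e:berbee} with the
truncated least absolute deviation method of Zhang and Zhou \cite{ZZ}. Their data
have a finite $\alpha$-th moment, $\alpha\in(1,2]$. Their argument gives an excess
risk of order $(\mathcal C/K)^{(\alpha-1)/\alpha}$, where $\mathcal C$ is a
complexity term and $K$ is the number of decoupled blocks. For a vector
autoregression (VAR) with spectral radius at most $\rho$, they take
$m\approx4\log n/|\log\rho|$. Then $K$ has order $n/\log n$, and this is the
source of one of the two logarithms in their rate. They note in
\cite[Remark 3.1]{WLXXZ} that the rate depends on the choice of blocks. How much
could be gained from better blocks, or from a better coupling than
\eqref{e:berbee}?

The known estimates do not settle this. The mixing results of Pham and Tran
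\cite{PT} and Mokkadem \cite{Mok} are upper bounds on $\beta(m)$. Lower bounds
over a class of mixing laws, such as the one in \cite{CVaR} for conditional
value-at-risk, say nothing about a given model. The chain rule and Pinsker's
inequality give $\tau\le\sqrt{KI(m)/2}$, where $I(m)$ is the information
regularity coefficient \cite{Bradley}. Kabanov, Liptser and Shiryaev \cite{KLS}
bound the variation distance from both sides by the Hellinger process, but their
two bounds differ by a power when the distance is small. For product measures,
Kontorovich \cite{Kont} bounds the distance from below by the $\ell^2$ norm of the
marginal distances, capped at a constant. For heavy-tailed autoregressions the
true order lies strictly between $\sqrt K\beta(m)$ and $K\beta(m)$.

\textbf{Our contributions} are the following.

(i). We introduce a coefficient $\Gamma_K(m)$ and prove
$\tau\le5\Gamma_K(m)$ for every stationary series. We prove the converse
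$\tau\ge1-e^{-c\Gamma_K(m)}$, with a universal $c$, for every Markov series of
order $p$ when $M\ge p$, and for every $\beta$-mixing series as $M\to\infty$
(Theorem \ref{t:main}). No reversibility, spectral gap or mixing rate is needed.

(ii). We evaluate the error for stable VAR($p$) models whose noise has a density
of bounded variation, with $M\ge p$ (Theorems \ref{t:var} and \ref{t:tails}). For
a fixed model with nonzero spectral radius and noise of index $\mu\in(1,2]$, it
has order $\min\{1,K^{1/\mu}\beta(m)\}$. For Student noise, and for diagonal
models with i.i.d.\ noise coordinates, we find the dependence on the dimension.
The dimension $d$ typically costs $d^{1/2}$ in the first case and $d^{1/\mu}$ in
the second.

(iii). For the same fixed models, we find the shortest admissible distance between
blocks up to an additive constant. We also find the asymptotic maximum number of
blocks that can be decoupled, allowing unequal blocks (Corollary \ref{c:count}).
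The distance used in \cite{WLXXZ} can be divided by $4\mu$ and by no more.

These lower bounds apply to any proof that replaces blocks by independent copies.
We do not claim that the excess risk itself contains the logarithm.

Section \ref{s:main} states the general theorem and Section \ref{s:proof} proves
it from three lemmas. Section \ref{s:var} treats autoregressions. The lemmas and
the results of Section \ref{s:var} are proved in the appendices.

\section{Preliminary and Main Results}\label{s:main}

\subsection{Notations and Problem Setting}

We write $\|\nu\|$ for the total mass of $|\nu|$, so that
$\dtv(P,Q)=\frac12\|P-Q\|$. If $P=\ell Q+P^s$ is the Lebesgue decomposition, then
$\dtv(P,Q)=\int(1-\ell)_+\,dQ$, and the Hellinger distance is defined by
\[
H^2(P,Q)=2-2\int\sqrt\ell\,dQ=\int(\sqrt\ell-1)^2dQ+\|P^s\|.
\]
Recall that $\frac12H^2\le\dtv\le H$. The Euclidean, operator and Frobenius norms
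are $|\cdot|$, $\|\cdot\|_\op$ and $\|\cdot\|_F$. The relation $a\asymp b$ means
that $a/b$ is bounded above and below by positive constants.

Let $(Z_t)_{t\in\mathbb Z}$ be strictly stationary with values in a Polish space.
Throughout, $K\ge2$ and $M,m\ge1$. The blocks in \eqref{e:tau} are
\[
B_k=\big(Z_{(k-1)(M+m-1)+i}:\ 1\le i\le M\big),\qquad 1\le k\le K .
\]
Let $\sP_m$ be the joint law of $(Z_t)_{t\le0}$ and $(Z_t)_{t\ge m}$, and let
$\sQ_m$ be the product of their laws. Then $\beta(m)=\dtv(\sP_m,\sQ_m)$. The
series is $\beta$-mixing if $\beta(m)\to0$. It is Markov of order $p$ if the law
of $Z_t$ given the past depends only on the last $p$ values.

\subsection{Necessity of a New Coefficient}

Two toy models show that $\beta(m)$ does not determine the error. Fix
$\rho\in(0,1)$.

In the first, $Z_{t+1}=Z_t$ with probability $\rho$, and otherwise $Z_{t+1}$ is a
fresh draw from an atomless law. If a fresh draw occurs between every two
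consecutive blocks, the blocks are independent. If not, some block starts with the
value that ended the previous one, and this event is null for independent blocks.
Hence
\[
\beta(m)=\rho^m,\qquad \tau=1-(1-\rho^m)^{K-1},
\]
and \eqref{e:berbee} is sharp.

The second is the Gaussian AR(1) model with coefficient $\rho$. Again
$\beta(m)\asymp\rho^m$. The relative entropy between the two laws in \eqref{e:tau}
is $-\frac{K-1}2\log(1-\rho^{2m})$, so $\tau\le C_\rho\sqrt K\rho^m$.

Thus rare strong dependence accumulates like $K$, while frequent weak dependence
accumulates like $\sqrt K$. Heavy tails produce dependence of every intermediate
strength.

\subsection{Our Coefficient and Main Result}

We split the dependence into the two kinds in the cheapest way.

\begin{definition}
The \emph{block coefficient} is
\[
\Gamma_K(m)=\inf_{h\in L^2(\sQ_m)}
\Big\{K\,\big\|\sP_m-\sQ_m-h\,\sQ_m\big\|+\sqrt K\,\|h\|_{L^2(\sQ_m)}\Big\}.
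\]
\end{definition}

\begin{theorem}\label{t:main}
There is a universal constant $c>0$ such that the following hold for every
stationary series.
\begin{itemize}
\item[(i)] For all $K,M,m$, we have $\tau(K,M,m)\le5\,\Gamma_K(m)$.
\item[(ii)] If the series is Markov of order $p$ and $M\ge p$, then
\[
\tau(K,M,m)\ge1-\exp\{-c\,\Gamma_K(m)\}.
\]
\item[(iii)] If the series is $\beta$-mixing, then
\[
\liminf_{M\to\infty}\tau(K,M,m)\ge1-\exp\{-c\,\Gamma_K(m)\}.
\]
\end{itemize}
\end{theorem}

\begin{remark}
Taking $h=0$, and using $\|h\|_{L^1}\le\|h\|_{L^2}$, gives
\[
2\sqrt K\,\beta(m)\le\Gamma_K(m)\le2K\beta(m).
\]
So for every Markov chain the blocks can be decoupled with vanishing error only if
$\sqrt K\beta(m)\to0$. By (i) and (iii), for every $\beta$-mixing series,
$1\wedge\Gamma_K(m)$ is, up to a universal factor, the best bound that holds for
all block lengths.
\end{remark}

\begin{remark}
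Some condition on $M$ is needed for the lower bound. Take
$Z_t=\eps_t+\eps_{t-m-1}$ with i.i.d.\ Gaussian $\eps_t$ and $m\ge2$. Then
$\beta(m)>0$, but $\tau(K,1,m)=0$ for every $K$.
\end{remark}

\section{Proof of Theorem \ref{t:main}}\label{s:proof}

\subsection{The Strategy of the Proof}

The proof has three ingredients.

(i) \underline{Smoothing the variation distance}. We replace $|y|$ by a convex
function that is quadratic for $|y|\le\lambda$. The resulting divergence
$D_\lambda$ differs from the variation norm by at most $\lambda$.

(ii) \underline{Subadditivity}. Each new block increases $D_\lambda$ by at most a
constant times the divergence between past and future.

(iii) \underline{Superadditivity}. If $\lambda$ is a multiple of $\tau$, the
likelihood ratio stays within $\lambda$ of $1$ with probability at least $1/2$.
From there, two further blocks of a Markov series increase $D_\lambda$ by at least
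a constant times the same amount.

Following a convex function along a martingale is a classical idea. Norms of type
$L^1+L^2$ are familiar from sums of independent variables \cite{JS}. The point to
be proved is that a lower bound of this type holds for dependent likelihood
factors, with constants that do not depend on the chain.

\subsection{The Smoothed Distance}

For $\lambda>0$ put
\[
\phi_\lambda(y)=\sqrt{\lambda^2+y^2}-\lambda
=\frac{y^2}{\sqrt{\lambda^2+y^2}+\lambda}.
\]
This function is even, convex and $1$-Lipschitz, and
\begin{equation}\label{e:phi1}
\tfrac13\min\Big\{|y|,\frac{y^2}\lambda\Big\}\le\phi_\lambda(y)
\le\min\Big\{|y|,\frac{y^2}{2\lambda}\Big\},
\qquad |y|\le\lambda+\phi_\lambda(y).
\end{equation}
It is a concave function of $y^2$ that vanishes at $0$. Hence, for $a\ge1$,
\begin{equation}\label{e:phi2}
\phi_\lambda(ay)\le a^2\phi_\lambda(y),\qquad
\phi_\lambda\Big(\big(\textstyle\sum_iy_i^2\big)^{1/2}\Big)
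\le\sum_i\phi_\lambda(y_i).
\end{equation}
In particular $\phi_\lambda(y+z)\le2\phi_\lambda(y)+2\phi_\lambda(z)$. For
$P=\ell Q+P^s$ define
\[
D_\lambda(P\|Q)=\int\phi_\lambda(\ell-1)\,dQ+\|P^s\|.
\]
Like $\dtv$ and $H^2$, this is an $f$-divergence. It is therefore jointly convex,
and it does not increase when the same Markov kernel is applied to $P$ and $Q$
(data processing); see \cite{LV}. We abbreviate
\[
D_\lambda(m)=D_\lambda(\sP_m\|\sQ_m),\qquad H(m)=H(\sP_m,\sQ_m),\qquad
G_K(m)=\inf_{\lambda>0}\{\lambda+KD_\lambda(m)\}.
\]

\subsection{Auxiliary Lemmas}

The following lemmas are proved in Appendix \ref{a:aux}.

\begin{lemma}\label{l:basic}
For all probability measures $P,Q$ and all $\lambda>0$,
\begin{equation}\label{e:D1}
\phi_\lambda(\|P-Q\|)\le D_\lambda(P\|Q)\le\|P-Q\|\le\lambda+D_\lambda(P\|Q).
\end{equation}
If $\lambda\le1$, then
\begin{equation}\label{e:D2}
D_\lambda(P\|Q)\le5H^2(P,Q)/\lambda .
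\end{equation}
Moreover $\frac13\Gamma_K(m)\le G_K(m)\le\sqrt2\,\Gamma_K(m)$.
\end{lemma}

\begin{lemma}\label{l:upper}
For every stationary series and $0<\lambda\le1/2$,
\[
2\tau(K,M,m)\le\lambda+6KD_\lambda(m).
\]
\end{lemma}

\begin{lemma}\label{l:lower}
Let $(\F_k)_{0\le k\le K}$ be a filtration and let $\ell_1=1$. For $2\le k\le K$,
let $\ell_k\ge0$ be $\F_k$-measurable and independent of $\F_{k-2}$, with
$\E[\ell_k\mid\F_{k-1}]\le1$. Put $\tau=\E(1-\ell_1\cdots\ell_K)_+$. Then
\begin{equation}\label{e:aff}
1-\tau\le\prod_{k=2}^K\big(\E\sqrt{\ell_k}\big)^{1/2}.
\end{equation}
If $\lambda>0$ and $4\tau\le\lambda\le1/2$, then, with a universal constant $C$,
\begin{equation}\label{e:super}
\sum_{k=2}^K\big\{\E\phi_\lambda(\ell_k-1)+1-\E\ell_k\big\}\le C\tau .
\end{equation}
\end{lemma}

\subsection{Proof of Theorem \ref{t:main}}

(i) Lemma \ref{l:upper} gives $\tau\le3(\lambda+KD_\lambda(m))$ for
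$\lambda\le1/2$. For larger $\lambda$ this inequality is trivial. So
$\tau\le3G_K(m)\le5\Gamma_K(m)$.

(ii) Let $U=(Z_{1-p},\dots,Z_0)$ and $V=(Z_m,\dots,Z_{m+p-1})$. Given $(U,V)$,
draw the rest of the past from its law given $U$ and, independently, the rest of
the future from its law given $V$. By the Markov property, this kernel maps
$\law(U,V)$ to $\sP_m$, and it maps $\law(U)\otimes\law(V)$ to $\sQ_m$. Applying
data processing in both directions, we obtain:
\begin{equation}\label{e:suff}
\parbox{0.85\textwidth}{for two blocks of lengths at least $p$ at distance $m$,
every $f$-divergence between their joint law and the product of their laws equals
that between $\sP_m$ and $\sQ_m$.}
\end{equation}

The blocks form a Markov chain. Let $P$ be its law and $Q$ the product of its
marginals, and let $\F_k=\sigma(B_1,\dots,B_k)$. Let
$\ell_k=\ell_k(B_{k-1},B_k)$ be the density of the absolutely continuous part of
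$\law(B_{k-1},B_k)$ with respect to the product of its marginals. The singular
part is carried by a null set $\mathcal N_k$ of that product. Outside the $Q$-null
set $\bigcup_k\{(B_{k-1},B_k)\in\mathcal N_k\}$, the measure $P$ has density
$\ell_2\cdots\ell_K$ with respect to $Q$. Hence
$\tau=\E_Q(1-\ell_2\cdots\ell_K)_+$. Under $Q$ the blocks are independent, so
Lemma \ref{l:lower} applies.

Write $G=G_K(m)$. By \eqref{e:suff}, each summand in \eqref{e:super} equals
$D_\lambda(m)$. If $0<\tau\le1/8$, the choice $\lambda=4\tau$ gives
$G\le(4+2C)\tau$. If $\tau=0$, the same follows by letting $\lambda\downarrow0$.
Therefore
\[
\tau\ge c\,(1\wedge G).
\]
Next, \eqref{e:aff} and $K-1\ge K/2$ give
\begin{equation}\label{e:hell}
1-\tau\le\big(1-\tfrac12H^2(m)\big)^{(K-1)/2}\le\exp\{-KH^2(m)/8\}.
\end{equation}
By \eqref{e:D2} with $\lambda=1$, we have $G\le1+5KH^2(m)$. So
$\tau\ge1-e^{-G/80}$ when $G\ge2$. Together the two bounds give
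$\tau\ge1-e^{-c'G}$ in all cases, and $G\ge\Gamma_K(m)/3$.

(iii) Fix $r$ and let $M\ge2r$. Let $V_k$ and $U_k$ be the first and the last $r$
entries of $B_k$. Let $\sP_{m,r}$ be the law of $(U_1,V_2)$ and $\sQ_{m,r}$ the
product of its marginals. Put $\delta=K\beta(M-2r+1)$ and consider the vector
$((U_k,V_{k+1}))_{k<K}$.

For the original series, its law is within $\delta$ of
$\sP_{m,r}^{\otimes(K-1)}$, by \eqref{e:berbee} applied to these pairs. For
independent blocks, its law is within $\delta$ of $\sQ_{m,r}^{\otimes(K-1)}$,
because each $(V_k,U_k)$ is within $\beta(M-2r+1)$ of an independent pair. Letting
$M\to\infty$ and then $r\to\infty$, we get
\[
\liminf_{M\to\infty}\tau(K,M,m)\ge
\dtv\big(\sP_m^{\otimes(K-1)},\sQ_m^{\otimes(K-1)}\big).
\]
Lemma \ref{l:lower} applies to the right side, with i.i.d.\ factors $\ell_k$
distributed as the density of the absolutely continuous part of $\sP_m$. The last
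paragraph of the proof of (ii) then applies unchanged. \qed

\section{Application to High-Dimensional Vector Autoregression}\label{s:var}

Let $(Z_t)$ be the stationary solution in $\R^d$ of
\[
Z_t=\Phi_1Z_{t-1}+\dots+\Phi_pZ_{t-p}+\eps_t .
\]
The state $X_t=(Z_t,\dots,Z_{t-p+1})$ satisfies $X_t=\Psi X_{t-1}+J\eps_t$. Here
$\Psi$ is the companion matrix and $J$ embeds $\R^d$ as the first $d$ coordinates
of $\R^{dp}$. Let $\pi$ be the law of $X_t$, and let $\rho_0$ be the spectral
radius of $\Psi$.

\begin{assumption}\label{A}
\textup{(i)} The $\eps_t$ are i.i.d.\ with a finite mean and a density $g$ such
that $\int|g(x-y)-g(x)|\,dx\le\Lambda|y|$ for all $y$.
\textup{(ii)} There are $C_\op\ge1$ and $\rho\in(0,1)$ such that
$\|\Psi^j\|_\op\le C_\op\rho^j$ for all $j\ge0$.
\end{assumption}

These conditions follow from \cite[Assumptions 4.1 and 4.2]{WLXXZ}, after
enlarging $\rho$ slightly if necessary. Let
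$\widetilde X_1,\widetilde X_2,\dots$ be i.i.d.\ copies of
$\widetilde X=X-X'$, where $X,X'$ are independent with law $\pi$. Put
\[
R_K(j)=\E\Big(\sum_{k=1}^K1\wedge|\Psi^j\widetilde X_k|^2\Big)^{1/2},
\qquad \sigma=\sup_{|\theta|=1}\E|\langle\theta,\eps_0\rangle| .
\]

\begin{theorem}\label{t:var}
Let Assumption \ref{A} hold and let $M\ge p$. Then
\begin{align*}
\tau(K,M,m)&\ge1-\exp\{-c_1R_K(m+p-1)\} &&(m\ge1),\\
\tau(K,M,m)&\le C_1R_K(m-p-1) &&(m\ge2p+1).
\end{align*}
Here $c_1>0$ depends only on $\sigma,C_\op,\rho$, and $C_1$ depends only on
$\Lambda,p,C_\op$. In particular, for $\alpha\in(1,2]$ and $m\ge2p+1$,
\begin{equation}\label{e:alpha}
\tau(K,M,m)\le C\,K^{1/\alpha}\rho^m\,(\E|\eps_0|^\alpha)^{1/\alpha},
\end{equation}
where $C$ depends only on $\Lambda,p,C_\op,\rho$.
\end{theorem}

The theorem allows $g$ to have jumps, as the Pareto density does. To evaluate
$R_K$ we specify the tails.

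\begin{definition}
The noise has \emph{index} $\mu\in(1,2)$ if
$\Pp(|\langle\theta,\eps_0\rangle|>x)\asymp x^{-\mu}$ for all large $x$, uniformly
over unit vectors $\theta$. It has \emph{index} $2$ if $\E|\eps_0|^2<\infty$.
\end{definition}

\begin{theorem}\label{t:tails}
Let Assumption \ref{A} hold and let $M\ge p$.
\begin{itemize}
\item[(a)] Suppose that $\rho_0>0$ and that the noise has index $\mu\in(1,2]$.
Then, for all $K\ge2$ and $m\ge1$,
\[
1-\exp\{-cK^{1/\mu}\|\Psi^m\|_\op\}\le\tau(K,M,m)\le CK^{1/\mu}\|\Psi^m\|_\op,
\]
with constants depending on the model but not on $K,M,m$. Moreover
$\beta(m)\asymp\|\Psi^m\|_\op\asymp m^{r-1}\rho_0^m$, where $r$ is the largest
size of a Jordan block with an eigenvalue of modulus $\rho_0$.
\end{itemize}
In each of the next two cases, for all $K\ge2$ and $m\ge2p+1$,
\begin{equation}\label{e:hd}
c\min\{1,K^{1/\mu}t(m+p-1)\}\le\tau(K,M,m)\le CK^{1/\mu}t(m-p-1).
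\end{equation}
\begin{itemize}
\item[(b)] The noise is standard multivariate Student with $\mu\in(1,2)$ degrees
of freedom, and $t(j)=\|\Psi^j\|_F$. The constants depend only on
$\mu,p,C_\op,\rho$.
\item[(c)] The matrices $\Phi_1,\dots,\Phi_p$ are diagonal. The noise coordinates
are i.i.d., with a density $g_1$ of bounded variation and index $\mu\in(1,2]$. With
$\Psi_i$ the companion matrix of coordinate $i$,
$t(j)=(\sum_{i=1}^d\|\Psi_i^j\|_\op^\mu)^{1/\mu}$. The constants depend only on
$g_1,p,C_\op,\rho$.
\end{itemize}
\end{theorem}

For example, if $p=1$, $\Phi_1=\rho I_d$ and $m\ge3$, the error has order
\[
1\wedge K^{1/\mu}d^{1/2}\rho^m\quad\text{in case (b)},\qquad
1\wedge(Kd)^{1/\mu}\rho^m\quad\text{in case (c)}.
\]
Case (c) covers the Pareto and Fr\'echet models simulated in \cite{WLXXZ}.
Part (a) shows that the exponent $1/\alpha$ in \eqref{e:alpha} cannot be lowered:
for $\alpha<2$, let $\mu\downarrow\alpha$. It also shows that the best possible
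replacement for the exponent $\frac12|\log\rho|$ in \cite[Lemma 4.3]{WLXXZ} is
$|\log\rho_0|$, up to the factor $m^{r-1}$.

\begin{corollary}\label{c:count}
Keep the conditions of Theorem \ref{t:tails}\textup{(a)}.
\begin{itemize}
\item[(i)] Uniformly in $K\ge2$, $M\ge p$ and $\delta\in(0,1/2]$, the smallest $m$
with $\tau(K,M,m)\le\delta$ equals
\[
\frac{\mu^{-1}\log K+\log(1/\delta)+(r-1)\log\log(K/\delta)}{|\log\rho_0|}+O(1).
\]
\item[(ii)] Fix $\delta\in(0,1)$. Let $K_n$ be the largest number of disjoint
intervals in $\{1,\dots,n\}$, of any lengths at least $p$, whose blocks can be
coupled with independent copies with error at most $\delta$. Then
\[
K_n=\big(\mu|\log\rho_0|+o(1)\big)\frac n{\log n}.
\]
\end{itemize}
\end{corollary}

\begin{remark}
In \cite{WLXXZ} the blocks consist of regressor--response pairs. Each such block
contains more than $p$ values of $Z$, so our condition on the length costs
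nothing. Blocks that share a value of $Z$ cannot be decoupled at all. The bounds
of \cite[Lemmas 3.2 and 3.3]{WLXXZ}, optimized over the truncation level, are at
least of order $(\mathcal C/K)^{(\alpha-1)/\alpha}$. By (ii), the factor
$\log n/|\log\rho_0|$ therefore remains in \cite[Theorem 4.4]{WLXXZ} for every
choice of blocks and every coupling. By (i), their distance
$4\log n/|\log\rho_0|$ is asymptotically $4\mu$ times the shortest one.

Their Lemma 3.3 pays the coupling error once for each point of a net. By (i), a
net with $N$ points would then require $m\ge\log N/|\log\rho_0|-O(1)$. The coupling
does not depend on the parameter, so it can be paid for once, and our comparison
assumes this is done.
\end{remark}

\appendix

\section{Proofs of Auxiliary Lemmas}\label{a:aux}

Write $\phi=\phi_\lambda$, and let
$b(x,y)=\phi(x+y)-\phi(x)-\phi'(x)y\ge0$. We have $|\phi'|\le1$ and
$\phi''(x)=\lambda^2(\lambda^2+x^2)^{-3/2}\le1/\lambda$.

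\begin{proof}[Proof of Lemma \ref{l:basic}]
Write $f=\ell-1$ and $s=\|P^s\|$, so that $\|P-Q\|=\int|f|\,dQ+s$. The first
inequality in \eqref{e:D1} follows from Jensen's inequality and the Lipschitz
property of $\phi$. The other two follow from \eqref{e:phi1}.

For $\ell\le4$ we have $\phi(f)\le f^2/(2\lambda)\le9(\sqrt\ell-1)^2/(2\lambda)$.
For $\ell>4$ we have $\phi(f)\le f\le3(\sqrt\ell-1)^2$. This proves \eqref{e:D2}.

Now take $P=\sP_m$ and $Q=\sQ_m$. For any $h$ we have
$\phi(f)\le|f-h|+h^2/(2\lambda)$. Integrating and minimizing over $\lambda$ gives
$G_K\le\sqrt2\,\Gamma_K$. Conversely, take $h=f\mathbf 1\{|f|\le\lambda\}$. Since
$\sqrt K\|h\|_2\le\lambda+K\|h\|_2^2/(4\lambda)$, \eqref{e:phi1} gives
$\Gamma_K\le\lambda+3KD_\lambda(m)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:upper}]
We first show that for $u\ge0$ and $f\ge-1$,
\begin{equation}\label{e:bup}
b(u-1,uf)\le6u\,\phi(f).
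\end{equation}
If $|f|>\lambda$, the left side is at most $2u|f|$. If $|f|\le\lambda$ and
$u\le4$, it is at most $u^2f^2/(2\lambda)\le2uf^2/\lambda$. Finally let
$|f|\le\lambda\le1/2$ and $u>4$. The segment from $u-1$ to $u-1+uf$ lies in
$[u/4,\infty)$, where $\phi''\le64\lambda^2/u^3$. So the left side is at most
$32\lambda^2f^2/u\le2uf^2/\lambda$. In each case \eqref{e:phi1} gives
\eqref{e:bup}.

The distance \eqref{e:tau} is the supremum of the distances obtained by applying a
finite-valued measurable map to every block. So we may assume that the blocks take
finitely many values. Let $P_k=\law(B_1,\dots,B_k)$ and $Q_k=P_1^{\otimes k}$.
Let $L_k=dP_k/dQ_k$, and write $L_k=L_{k-1}\ell_k$, with $\ell_k=1$ where
$L_{k-1}=0$. Under $Q_K$, the variable $\ell_k$ has conditional mean $1$ given the
earlier blocks. By \eqref{e:bup},
\begin{align*}
D_\lambda(P_k\|Q_k)-D_\lambda(P_{k-1}\|Q_{k-1})
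&=\E_{Q_K}\,b\big(L_{k-1}-1,\,L_{k-1}(\ell_k-1)\big)\\
&\le6\,\E_{Q_K}\big[L_{k-1}\phi(\ell_k-1)\big]\\
&=6D_\lambda(P_k\|P_{k-1}\otimes P_1).
\end{align*}
By stationarity and data processing, the last divergence is at most
$D_\lambda(m)$. Sum over $k$ and use \eqref{e:D1}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:lower}]
Put $L_0=1$ and $L_k=\ell_1\cdots\ell_k$. The factors with even index are mutually
independent, and so are those with odd index. We have
$1-\tau=\E(1\wedge L_K)\le\E L_K^{1/4}$. The Cauchy--Schwarz inequality, applied
to the even and odd parts of the product, gives \eqref{e:aff}.

\emph{Step 1: the total increase is small.} The sequence $(L_k)$ is a
supermartingale, so $\E(1-L_k)_+\le\tau$ and $\E|L_k-1|\le2\tau$ for all $k$.
Since $\lambda\ge4\tau$,
\begin{equation}\label{e:half}
\Pp(|L_k-1|\le\lambda)\ge1/2 .
\end{equation}
Let $\chi(u)=\phi(u-1)-(u-1)$ for $u\ge0$. This function is bounded, convex and
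decreasing, with $\chi(1)=0$ and $\chi(u)\le2(1-u)_+$. Hence $\chi(L_k)$ is a
submartingale and $\E\chi(L_k)\le2\tau$. The variables
$g_k=\E[\chi(L_k)\mid\F_{k-2}]-\chi(L_{k-2})$ are nonnegative, and
\begin{equation}\label{e:tot}
\sum_{k=2}^K\E g_k=\E\chi(L_K)+\E\chi(L_{K-1})\le4\tau .
\end{equation}

\emph{Step 2: convexity near $1$.} Let $|x|\le\lambda$. On $[-2\lambda,2\lambda]$
we have $\phi''\ge5^{-3/2}/\lambda$, so $b(x,y)\ge y^2/(23\lambda)$ for
$|y|\le\lambda$. Convexity in $y$ then gives $b(x,y)\ge|y|/23$ for $|y|>\lambda$.
Thus $b(x,y)\ge\phi(y)/23$ for all $y$.

Let $|u-1|\le\lambda$, so that $u\ge1/2$ and $-\chi'(u)\ge1-2^{-1/2}$. For any
random variable $w\ge0$ with $\E w\le1$, \eqref{e:phi2} gives
\begin{equation}\label{e:gain}
\begin{aligned}
\E\chi(uw)-\chi(u)&=\E\,b\big(u-1,u(w-1)\big)-\chi'(u)\,u\,(1-\E w)\\
&\ge\tfrac1{92}\big\{\E\phi(w-1)+1-\E w\big\}.
\end{aligned}
\end{equation}

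\emph{Step 3: the increase over two steps.} Fix $k\ge2$ and work on the event
$\{|L_{k-2}-1|\le\lambda\}$. Write $\E'=\E[\,\cdot\mid\F_{k-2}]$, $a=\ell_{k-1}$
and $s=1-\E[\ell_k\mid\F_{k-1}]\ge0$. Apply \eqref{e:gain} conditionally with
$u=L_{k-2}$, first for $w=a$ and then for $w=a\ell_k$. In both cases the left side
is at most $g_k$. Also $1-\E'[a\ell_k]\ge\E'[as]$. Therefore
\begin{equation}\label{e:two}
\E'\big[\phi(a-1)+\phi(a\ell_k-1)+as\big]\le184\,g_k .
\end{equation}
On $\{a\ge1/2\}$, \eqref{e:phi2} gives
\[
\phi(\ell_k-1)+s\le4\phi(a\ell_k-a)+2as\le8\phi(a\ell_k-1)+8\phi(a-1)+2as .
\]
On $\{a<1/2\}$ we have $\phi(a-1)\ge1/6$, because $\lambda\le1/2$. There
\[
\E[\phi(\ell_k-1)\mid\F_{k-1}]+s\le2\,\E[(1-\ell_k)_+\mid\F_{k-1}]\le2
\le12\,\phi(a-1).
\]
So \eqref{e:two} implies $\E'[\phi(\ell_k-1)+1-\ell_k]\le12\cdot184\,g_k$. Since
$\ell_k$ is independent of $\F_{k-2}$, the left side is the $k$-th summand of
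\eqref{e:super}. Integrate over $\{|L_{k-2}-1|\le\lambda\}$, and use
\eqref{e:half} and \eqref{e:tot}.
\end{proof}

\section{Auxiliary Lemmas for the VAR($p$) Model}

Bobkov, Chistyakov and G\"otze \cite{BCG} proved that, on the line, a convolution
of three densities of bounded variation has finite Fisher information. We need a
directional version that is free of the dimension and allows degenerate summands.
Our proof uses a discrete form of Glaeser's inequality \cite{Gl}.

\begin{lemma}\label{l:smooth}
Let $Y_1,Y_2,Y_3$ be independent random vectors whose sum $Y$ has a density. Let
$v$ be a vector with $\|\law(Y_i+v)-\law(Y_i)\|\le b$ for $i=1,2,3$. Then
$H^2(\law(Y+v),\law(Y))\le110\,b^2$.
\end{lemma}

\begin{proof}
We may assume $0<b\le1$. Let $q$ be the density of $Y$, let
$\Delta q(x)=q(x+v)-q(x)$, and let $n=\lceil1/b\rceil\le2/b$. Placing each
difference on a different convolution factor gives $\|\Delta^2q\|_1\le b^2$ and
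$\|\Delta^3q\|_1\le b^3$. Put
\[
S(x)=\max_{|j|\le n}|\Delta^2q(x+jv)|
\le|\Delta^2q(x)|+\sum_{|j|\le n}|\Delta^3q(x+jv)| .
\]
Then $\int S\le b^2+(2n+1)b^3\le6b^2$. For $1\le j\le n$, the discrete Taylor
formula gives
\[
0\le q(x\pm jv)\le q(x)\pm j\Delta q(x)+j^2S(x).
\]
Hence $|\Delta q|\le q/j+jS$. Where $q\le S$, take $j=1$ to get
$|\Delta q|\le2S$. Where $q>S$, take $j=n\wedge\lfloor\sqrt{q/S}\rfloor$ to get
$|\Delta q|\le q/n+3\sqrt{qS}$. The quantity $(\sqrt{q(x+v)}-\sqrt{q(x)})^2$ is at
most $|\Delta q|$, and at most $(\Delta q)^2/q$. In both cases it is therefore at
most $2q/n^2+18S$. Integration gives $2b^2+108b^2$.
\end{proof}

The next lemma is a standard estimate of Rosenthal type; compare \cite{JS}.

\begin{lemma}\label{l:square}
Let $\eta_1,\dots,\eta_K$ be i.i.d.\ with values in $[0,1]$, and let
$S_k=(\sum_{i\le k}\eta_i^2)^{1/2}$. Then
\[
\E S_K\le\inf_{\lambda>0}\{\lambda+K\,\E\phi_\lambda(\eta_1)\}\le5\,\E S_K .
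\]
\end{lemma}

\begin{proof}
The first inequality follows from \eqref{e:phi1} and \eqref{e:phi2}. For the
second, we may assume $\E S_K>0$; take $\lambda=2\E S_K$. The event
$\{S_{k-1}\le\lambda\}$ has probability at least $1/2$ and is independent of
$\eta_k$. On it,
$\phi_\lambda(S_k)-\phi_\lambda(S_{k-1})\ge\phi_\lambda(\eta_k)/\sqrt2$. Summing
over $k$ gives $K\E\phi_\lambda(\eta_1)\le2\sqrt2\,\E S_K$.
\end{proof}

Fix $\mu\in(1,2]$, $c_0\in(0,1]$ and $C_0<\infty$. We say that a random vector $Y$
has \emph{scale} $t>0$ if, in the case $\mu<2$,
\[
\Pp(|Y|>xt)\le C_0x^{-\mu}\quad(x>0),\qquad
\Pp(|Y|\ge c_0xt)\ge c_0x^{-\mu}\quad(x\ge1).
\]
In the case $\mu=2$ we require instead $\E|Y|^2\le C_0t^2$ and
$\Pp(|Y|\ge c_0t)\ge c_0$. Scale $0$ means $Y=0$.

\begin{lemma}\label{l:scale}
Let $Y_{k,i}$, for $k\le K$ and $i\le q$, be independent, with $Y_{k,i}$ of scale
$t_i$. Put $T=(K\sum_it_i^\mu)^{1/\mu}$. Then
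\[
c\,(1\wedge T)\le\E\Big(\sum_k1\wedge\sum_i|Y_{k,i}|^2\Big)^{1/2}\le CT,
\qquad \E\big(1\wedge|Y_{1,i}|^2\big)\ge c_0^3\,(1\wedge t_i^\mu),
\]
where $c,C$ depend only on $\mu,c_0,C_0$.
\end{lemma}

\begin{proof}
Discard the indices with $t_i=0$, and let $S^2=\sum_{k,i}|Y_{k,i}|^2$. The
expectation in the first pair of inequalities lies between $\E(1\wedge S)$ and
$\E S$. Using \eqref{e:phi1} and integrating the tail, we get
$\E\phi_\lambda(|Y_{k,i}|)\le Ct_i^\mu\lambda^{1-\mu}$. With $\lambda=T$,
\eqref{e:phi1} and \eqref{e:phi2} give $\E S\le CT$.

If $\mu<2$, then $\sum_{k,i}\Pp(|Y_{k,i}|\ge c_0T)\ge c_0$, because $T\ge t_i$.
So $S\ge c_0T$ with probability at least $1-e^{-c_0}$. If $\mu=2$, the variable
$V=\sum_{k,i}t_i^2\mathbf 1\{|Y_{k,i}|\ge c_0t_i\}$ lies in $[0,T^2]$ and has mean
at least $c_0T^2$. So $S^2\ge c_0^2V\ge c_0^3T^2/2$ with probability at least
$c_0/2$.

The last inequality follows from the definition of scale, with
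$x=\max\{1,1/t_i\}$ when $\mu<2$.
\end{proof}

\section{Proofs of the Results in Section \ref{s:var}}

\begin{proof}[Proof of Theorem \ref{t:var}]
Put $N=m+p-1$. By \eqref{e:suff}, $D_\lambda(m)$ can be computed from the pair
$(X_0,X_N)$. Given $X_0=x$, the law of $X_N$ is $P_x=\nu*\delta_{\Psi^Nx}$, where
$\nu$ is the law of $\sum_{j<N}\Psi^jJ\eps_{N-j}$. Thus
\begin{equation}\label{e:cond}
D_\lambda(m)=\E\,D_\lambda(P_X\|\pi),\qquad \pi=\E P_{X'} .
\end{equation}

\emph{Upper bound.} Let $W=[J,\Psi J,\dots,\Psi^{p-1}J]$. It maps
$(\eps_p,\dots,\eps_1)$ to the state $\zeta$ reached at time $p$ from the zero
state. The recursion recovers the innovations from $\zeta$. So $W$ is invertible
and
\begin{equation}\label{e:W}
|\eps_1|+\dots+|\eps_p|\le a|\zeta|,\qquad a=\sqrt p\,(1+pC_\op).
\end{equation}
Hence $\zeta$ has a density, and
$\|\law(\zeta+u)-\law(\zeta)\|\le a\Lambda|u|$ for all $u$.

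Let $m\ge2p+1$, so that $N\ge3p$. Then $\nu$ is the law of
$\zeta_0+\Psi^p\zeta_1+\Psi^{2p}\zeta_2$ plus an independent term, where the
$\zeta_i$ are independent copies of $\zeta$. To shift $\Psi^{ip}\zeta_i$ by
$\Psi^Ny$, it suffices to shift $\zeta_i$ by $\Psi^{N-ip}y$. For $i=0,1,2$ this
vector has norm at most $C_\op|\Psi^{N-2p}y|$. Lemma \ref{l:smooth} and data
processing give
\begin{equation}\label{e:H}
H(P_x,P_{x'})\le A\,|\Psi^{N-2p}(x-x')|,\qquad A=11\,a\Lambda C_\op .
\end{equation}
For $\lambda\le1$, Lemma \ref{l:basic} gives
$D_\lambda\le\min\{2,2H,5H^2/\lambda\}$. By \eqref{e:cond}, convexity and
\eqref{e:phi1},
\[
D_\lambda(m)\le\E\,D_\lambda(P_X\|P_{X'})
\le C_A\,\E\phi_\lambda\big(1\wedge|\Psi^{N-2p}\widetilde X|\big).
\]
Insert this into Lemma \ref{l:upper}; the resulting bound on $\tau$ is trivial for
$\lambda>1/2$. Lemma \ref{l:square} then gives $\tau\le C_1R_K(N-2p)$, with $C_1$
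depending only on $A$.

For \eqref{e:alpha}, use $R_K(j)\le(K\,\E|\Psi^j\widetilde X|^\alpha)^{1/\alpha}$
and Minkowski's inequality in $X=\sum_{j\ge0}\Psi^jJ\eps_{-j}$.

\emph{Lower bound.} Put
\[
\omega(v)=\dtv(\pi*\delta_v,\pi),\qquad
\kappa=\inf_{v\ne0}\frac{\omega(v)}{1\wedge|v|}\le1 .
\]
Since $\omega(nv)\le n\,\omega(v)$ for positive integers $n$,
\begin{equation}\label{e:kappa}
\inf_{|v|\ge y}\omega(v)\ge\gamma\quad\Longrightarrow\quad
\kappa\ge\frac\gamma{1+y}.
\end{equation}
For unit vectors $\theta$ we have
$\E|\langle\theta,X\rangle|\le\sigma'=\sigma C_\op/(1-\rho)$. Let
$|v|\ge8\sigma'$. By Markov's inequality, the half-space
$\{x:\langle v,x\rangle>|v|^2/2\}$ has mass at most $1/4$ under $\pi$ and at least
$3/4$ under $\pi*\delta_v$. Hence $\kappa\ge1/(2+16\sigma')$.

The law $\pi$ is a convolution of $\nu$ with another law, so
$\dtv(P_x,P_{x'})\ge\omega(\Psi^N(x-x'))$. By \eqref{e:cond}, \eqref{e:D1},
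convexity and the triangle inequality,
\begin{equation}\label{e:low}
\begin{aligned}
D_\lambda(m)&\ge\E\phi_\lambda\big(\tfrac12\|P_X-\pi\|+\tfrac12\|P_{X'}-\pi\|\big)\\
&\ge\E\phi_\lambda\big(\dtv(P_X,P_{X'})\big)
\ge\E\phi_\lambda\big(\kappa\,(1\wedge|\Psi^N\widetilde X|)\big).
\end{aligned}
\end{equation}
Lemma \ref{l:square} gives $G_K(m)\ge\kappa R_K(N)$. Now apply Lemma
\ref{l:basic} and Theorem \ref{t:main}(ii). The constant $c_1$ depends only on
$\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:tails}]
Write $\Psi^j\widetilde X=\sum_{i\ge0}\Psi^{j+i}J\tilde\eps_i$, where the
$\tilde\eps_i$ are independent differences of two innovations. We use three facts.
\begin{itemize}
\item[(F1)] For $\mu>1$, the weak $L^\mu$ quasi-norm is equivalent to a norm.
\item[(F2)] If $Y'$ is symmetric and independent of $Y$, then
$\Pp(|Y+Y'|\ge x)\ge\frac12\Pp(|Y|\ge x)$.
\item[(F3)] For some $i<p$, the matrix $F=\Psi^{j+i}J$ satisfies
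$\|F\|_\op\ge\|\Psi^j\|_\op/(a\sqrt p)$. The same holds for the Frobenius norm.
\end{itemize}
Fact (F3) holds because $\Psi^j=(\Psi^jW)W^{-1}$ and, by \eqref{e:W},
$\|W^{-1}\|_\op\le a$.

(a) We claim that $\Psi^j\widetilde X$ has scale $\|\Psi^j\|_\op$, with constants
depending only on $g,p,C_\op,\rho$. The upper condition follows from (F1), or from
Minkowski's inequality when $\mu=2$.

For the lower condition, choose $F$ as in (F3) and a unit vector $\theta$ with
$|Fy|\ge\|F\|_\op|\langle\theta,y\rangle|$ for all $y$. If $\mu<2$, symmetrization
gives $\Pp(|\langle\theta,\tilde\eps_0\rangle|\ge x)\ge cx^{-\mu}$ for $x\ge1$.
If $\mu=2$, Assumption \ref{A}(i) gives
$\Pp(|\langle\theta,\tilde\eps_0\rangle|\le x)\le\Lambda x$. In either case (F2)
proves the claim.

The Jordan form gives $\|\Psi^j\|_\op\asymp j^{r-1}\rho_0^j$ for $j\ge1$. So
bounded shifts of $j$ only change constants. Put $T=K^{1/\mu}\|\Psi^m\|_\op$.
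Theorem \ref{t:var} and Lemma \ref{l:scale} give $c(1\wedge T)\le\tau\le CT$; the
upper bound is trivial for $m\le2p$. Next, \eqref{e:D2} and \eqref{e:low} with
$\lambda=1$, together with the last inequality of Lemma \ref{l:scale}, give
\begin{equation}\label{e:Hlow}
H^2(m)\ge c\,\|\Psi^m\|_\op^\mu\ge c\,\rho_0^{\mu m}.
\end{equation}
So \eqref{e:hell} yields $\tau\ge1-e^{-cT^\mu}\ge1-e^{-cT}$ for $T\ge1$. This
proves the two-sided bound. Finally, $\beta(m)=\tau(2,p,m)$ by \eqref{e:suff}.

(b) Write $\eps_0=\xi\mathcal G$, where $\mathcal G$ is standard Gaussian in
$\R^d$ and $\xi=(\mu/\chi_\mu^2)^{1/2}$ is independent of it. Then
$\Pp(\xi>x)\asymp x^{-\mu}$ for $x\ge1$. Conditioning on $\xi$ shows that we may
take $\Lambda=\E\xi^{-1}$ and that $\sigma\le\E\xi$. So the constants of Theorem
\ref{t:var} do not depend on $d$.

For any matrix $F$,
\[
\Pp(|F\eps_0|>x)\le Cx^{-\mu}\,\E|F\mathcal G|^\mu\le Cx^{-\mu}\|F\|_F^\mu .
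\]
The Paley--Zygmund inequality gives
$\Pp(|F\mathcal G|^2\ge\|F\|_F^2/2)\ge1/12$. Hence
$\Pp(|F\eps_0|\ge x\|F\|_F/2)\ge cx^{-\mu}$ for $x\ge1$. Also
$\|\Psi^{j+i}J\|_F\le C_\op\rho^i\|\Psi^j\|_F$. Since $\eps_0$ is symmetric,
(F1)--(F3) show that $\Psi^j\widetilde X$ has scale $\|\Psi^j\|_F$, with constants
free of $d$. Theorem \ref{t:var} and Lemma \ref{l:scale} give \eqref{e:hd}.

(c) After reordering coordinates, $\Psi$ is the direct sum of the $\Psi_i$, and
both $\pi$ and $P_x$ are products of $d$ laws on $\R^p$. The constants of Theorem
\ref{t:var} depend only on $A$ and $\kappa$, so we first bound these uniformly
in $d$.

Each factor satisfies \eqref{e:H} with a constant depending only on
$g_1,p,C_\op$. Since $H^2$ is subadditive over products, \eqref{e:H} holds for the
whole model with the same constant.

Each factor of $\pi$ has its own $\kappa$, at least some $\kappa_0\in(0,1]$
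depending only on $g_1,C_\op,\rho$. Let $v=(v_1,\dots,v_d)$ with $|v|\ge1$. Using
$\frac12H^2\le\dtv\le H$ and the multiplicativity of $1-\frac12H^2$,
\[
1-\omega(v)\le\prod_{i=1}^d\Big(1-\tfrac12\kappa_0^2\,(1\wedge|v_i|^2)\Big)
\le e^{-\kappa_0^2/2}.
\]
By \eqref{e:kappa}, $\kappa\ge\kappa_0^2/8$.

Finally, by the claim in (a), the $d$ independent components of
$\Psi^j\widetilde X$ have scales $\|\Psi_i^j\|_\op$, with uniform constants. Lemma
\ref{l:scale} with $q=d$ gives \eqref{e:hd}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:count}]
(i) Put $y=\mu^{-1}\log K+\log(1/\delta)\ge\log2$. By Theorem \ref{t:tails}(a),
there is a constant $C$ such that $\tau\le\delta$ implies
\[
m|\log\rho_0|-(r-1)\log m\ge y-C,
\]
and such that the same inequality with $y+C$ implies $\tau\le\delta$. So the
smallest $m$ satisfies $m|\log\rho_0|=y+(r-1)\log y+O(1)$. It remains to note that
$\log y=\log\log(K/\delta)+O(1)$.

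(ii) Consider $K\ge2$ intervals as in the statement, with distances
$m_2,\dots,m_K$ between consecutive ones. Then $\sum_km_k\le n$. The construction
of the factors $\ell_k$ in the proof of Theorem \ref{t:main}(ii) does not use
equal lengths or equal distances. By \eqref{e:aff}, \eqref{e:suff} and
\eqref{e:Hlow},
\[
1-\delta\le\exp\Big\{-\frac14\sum_kH^2(m_k)\Big\}
\le\exp\Big\{-c\sum_k\rho_0^{\mu m_k}\Big\}.
\]
Convexity gives $(K-1)\rho_0^{\mu n/(K-1)}\le C_\delta$. That is,
\[
(K-1)\log\frac{K-1}{C_\delta}\le\mu|\log\rho_0|\,n ,
\]
which proves the upper bound on $K_n$.

Conversely, fix $\gamma>0$ and take
\[
M=p,\qquad m=\Big\lceil\frac{(1+\gamma)\log n}{\mu|\log\rho_0|}\Big\rceil,\qquad
K=\Big\lfloor\frac n{m+p}\Big\rfloor .
\]
Theorem \ref{t:tails}(a) gives $\tau\le Cm^{r-1}n^{-\gamma/\mu}\to0$. Letting
$\gamma\downarrow0$ completes the proof.
\end{proof}

\end{document}
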